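# A SHORT PROOF OF ASYMPTOTIC OPTIMALITY FOR SEQUENTIAL CONTROL PROBLEMS WITH PRECEDENCE RELATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jobs are arranged in ordered groups, and a group that has been left cannot be revisited. Each job is a Markov chain whose law depends on a common unknown parameter. Chan, Fuh and Hu gave a logarithmic lower bound for the regret in this problem, and their main theorem states that a three-stage strategy attains it. We modify the strategy so that one pathwise inequality controls all three stages, under the original assumptions and without Wald's equation. The original statement needs a correction, because those assumptions admit models in which no strategy attains the bound throughout the parameter space. We prove the theorem with the sets of alternatives replaced by their closures, and we show that this gives the original constant at every parameter value at which the original theorem is true.

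*AMS 2000 subject classification.* Primary 62L05.

## 1. Introduction

A machine processes one job at each of $N$ steps. It may move freely among the jobs of a group, but must take the groups in order. The regret is the loss in expected reward caused by not knowing the parameter $\theta$. Chan, Fuh and Hu (2007), hereafter CFH, define a constant $z(\theta)$ by a linear program and construct a strategy $\phi^*$. Their main result, Theorem 2, makes three assertions. The initial estimate is accurate, the expected time spent beyond the first optimal group is at most 1, and the regret is $[z(\theta)+o(1)]\log N$.

The third assertion is false as stated. The strategy $\phi^*$ can fail on a three-point parameter space (Example 1), and on an infinite one every strategy can fail (Example 2). We prove all three assertions for a modified strategy $\phi^\circ$, with a constant $\bar z(\theta)$ obtained by closing the sets of alternatives in the program. Nothing that is true of the regret of $\phi^*$ is lost. By Proposition 1, $\bar z(\theta)=z(\theta)$ whenever $\phi^*$ attains $z(\theta)$. Equality also holds for all finite parameter spaces and, under their standing assumption of a non-empty bad set, in the project management examples of CFH.

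The proof is simpler in three respects.

- The test statistic has a lower bound that holds simultaneously for all sample sizes and alternatives. The length of the testing stage can be read off from it. This replaces the Markov version of Wald's equation, for which CFH rely on three lemmas proved in Chan, Fuh and Hu (2006).
- The same statistic supplies the initial confidence set, so no maximum likelihood estimate has to be analyzed or adjusted.
- One testing rule and one argument cover finite and infinite parameter spaces, early and optimal groups, and alternatives inside and outside the bad set.

Bounds of this type, and the change of measure in Lemma 2, are due to Lai and Robbins (1985). Agrawal, Teneketzis and Anantharam (1989) introduced bad sets, and Graves and Lai (1997) treated compact parameter spaces under uniform recurrence. Hu and Wei (1989) and Fuh and Hu (2000) studied precedence constraints with one job per group. We keep the three stages and the rejection threshold of CFH.

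The closest later works concern independent observations without precedence constraints. Dong and Ma (2022) analyze an estimate, test and commit rule when the optimal decision is unique. After a failed test it runs a standard bandit algorithm on all arms, which is not possible here. They cap the weights in the program and observe that large and infinite weights can give different values; $\bar z$ is the analogue of their constant. Ramdas (2026) characterizes attainability of the lower bound in product models. He uses truncated bets mixed with a constant, and exhibits the effects of ties and limit points, as well as a Baire category obstruction. Examples 1 and 2 are versions of these phenomena within the assumptions of CFH. Our statistic uses the method of mixtures (Robbins, 1970), multiplied over jobs as in Kaufmann and Koolen (2021), and its analysis uses the covering argument of Wald (1949).

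Section 2 sets out the model and Section 3 the lower bound. The strategy and the main theorem are in Section 4, the examples in Section 5 and the proof in Section 6. The Appendix proves the supporting results. No result of CFH is used.

## 2. Preliminaries

### 2.1 The scheduling problem

There are $\mathcal U$ jobs, and job $a$ belongs to group $i(a)\in\{1,\dots,I\}$. The parameter space $\Theta\subset\mathbf R^d$ is compact, and $N_\delta(\theta)$ denotes an open ball in $\Theta$. Under $P_\theta$ the jobs are independent Markov chains $X_{a0},X_{a1},\dots$ on a general state space. Chain $a$ has kernel $P_a^\theta$, transition density $p_a(x,y;\theta)$ with respect to a measure $Q$, and stationary law $\pi_a^\theta$. Its initial density satisfies $\nu_a(x;\lambda)\ge v_a\nu_a(x;\theta)$ for all $x,\theta,\lambda$, where $v_a>0$. Put $v=\prod_a v_a$. The log likelihood ratios
$$L_a(x,y;\theta,\lambda)=\log[p_a(x,y;\theta)/p_a(x,y;\lambda)]$$
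are understood to be finite, with $0/0=1$, as is implicit in CFH.

Processing a job reveals its next state. A strategy, which may depend on $N$, selects the job $\phi_t$ from the history $\mathcal F_{t-1}$, with $i(\phi_t)$ nondecreasing. Initial states and any randomization are included in $\mathcal F_0$. Let $T_t(a)$ count the steps given to $a$ up to time $t$, and put $T_t(S)=\sum_{a\in S}T_t(a)$. The total time $\sigma_k$ spent in groups $1,\dots,k$ is a stopping time.

### 2.2 The objective function

For a reward function $g$, let $\mu_a(\theta)=\int g\,d\pi_a^\theta$ and $\Delta_a(\theta)=\max_{a'}\mu_{a'}(\theta)-\mu_a(\theta)$. Job $a$ is optimal if $\Delta_a(\theta)=0$. The regret is
$$R_N(\theta)=\sum_a\Delta_a(\theta)E_\theta T_N(a).$$
A strategy is *uniformly good* if $R_N(\theta)=o(N^\gamma)$ for all $\theta$ and all $\gamma>0$.

Let $\ell(\theta)$ be the first group containing an optimal job, and $J(\theta)$ the set of optimal jobs in that group. Write $\Theta_k=\{\theta:\ell(\theta)=k\}$ and $\Theta(a)=\{\theta:a\in J(\theta)\}$. Let $\Theta_k^*$ consist of those $\theta$ whose optimal jobs all lie in group $k$.

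### 2.3 The assumptions

The information number $I_a(\theta,\lambda)$ is the mean of $L_a(X_{a0},X_{a1};\theta,\lambda)$ for the stationary chain with parameter $\theta$. It is assumed finite. In our notation the assumptions of CFH are as follows.

**A1.** Each $\mu_a$ is continuous, and each $\Theta_k^*$ is non-empty.

**A2.** $\sum_{i(a)=1}I_a(\theta,\lambda)>0$ if $\lambda\ne\theta$, and $\inf_{\lambda\in\Theta(a)}I_a(\theta,\lambda)>0$ if $i(a)<\ell(\theta)$.

**A3.** Each chain is irreducible and aperiodic. There are a set $G_a$, visited infinitely often almost surely from every state, a constant $\alpha_a>0$ and a probability measure $\psi_a$ such that $P_a^\theta(x,\cdot)\ge\alpha_a\psi_a$ for $x\in G_a$.

**A4.** There are finite functions $V_a\ge1$ and constants $0<\bar b<1$ and $b>0$ such that $P_a^\theta V_a\le(1-\bar b)V_a+b\mathbf 1_{G_a}$. Also $g/V_a$ is bounded, $V_a$ is bounded on $G_a$, and $E_\theta V_a(X_{a0})<\infty$.

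**A5.** $L_a(x,y;\theta,\cdot)$ is continuous. There is $\delta>0$ such that, for all $\theta,\lambda$ and some $K_{\theta,\lambda}<\infty$,
$$E_\theta\Big[\sup_{\lambda'\in N_\delta(\lambda)}L_a^2(X_{a0},X_{a1};\theta,\lambda')\,\Big|\,X_{a0}=x\Big]\le K_{\theta,\lambda}V_a(x)\quad\text{for all }x.$$

As in the notation of CFH and in their uniform bound (7.3), the objects $G_a,\alpha_a,\psi_a,V_a$ do not depend on $\theta$. We use two facts from Meyn and Tweedie (1993).

**(M1)** Under A3, a shift-invariant event of a chain has probability 0 or 1, the same for every initial law (Section 17.1).

**(M2)** Under A3 and A4, for each $\theta$ there are $C<\infty$ and $r<1$ such that $\|(P_a^\theta)^s(x,\cdot)-\pi_a^\theta\|\le CV_a(x)r^s$ in total variation, for all $x$ and $s$ (Theorem 16.0.1).

We also use Ville's inequality: a nonnegative supermartingale that starts at 1 reaches level $x$ with probability at most $1/x$.

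### 2.4 Bad sets

For a fixed true value $\theta$, write $\ell=\ell(\theta)$ and $J=J(\theta)$. Let
$$S=\{a:i(a)\le\ell,\ a\notin J\},\qquad A_k=\{\lambda\in\Theta_k:J(\lambda)\cap J=\emptyset\}\quad(k\le\ell).$$
Then $\Delta_a(\theta)>0$ for $a\in S$, and $J(\lambda)\subset S$ for $\lambda\in A_k$. For $k<\ell$ we have $A_k=\Theta_k$. The *bad set* is
$$B(\theta)=\{\lambda\in A_\ell:I_a(\theta,\lambda)=0\text{ for all }a\in J\}.$$
We allow it to be empty.

**Lemma 1.** *Assume A1–A5.*

*(a) $I_a(\theta,\lambda)$ is continuous in $\lambda$ and lower semicontinuous in $(\theta,\lambda)$.*

*(b) For each $\theta$ there is $c>0$ such that, for all $a\in S$, $\lambda\in\Theta(a)$ and $a^*\in J$,*
$$I_a(\theta,\lambda)\ge2c\ \text{ if }i(a)<\ell,\qquad\max\{I_a(\theta,\lambda),I_{a^*}(\theta,\lambda)\}\ge2c\ \text{ if }i(a)=\ell.$$

## 3. A lower bound for the regret

Given $\Lambda_1,\dots,\Lambda_\ell\subset\Theta$, call $w\in[0,\infty)^S$ *feasible for* $(\Lambda_k)$ if
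$$\sum_{i(a)\le k}w_aI_a(\theta,\lambda)\ge1\qquad\text{for all }k\le\ell\text{ and }\lambda\in\Lambda_k,\tag{3.1}$$
where we set $w_a=\infty$ for $a\in J$ and $\infty\cdot0=0$. The *cost* of $w$ is $\sum_{a\in S}\Delta_a(\theta)w_a$. Let $\operatorname{val}(\Lambda_k)$ be the infimum of the cost over feasible $w$, and define
$$z(\theta)=\operatorname{val}(A_k),\qquad\bar z(\theta)=\operatorname{val}(\bar A_k),$$
where $\bar A_k$ is the closure of $A_k$. Clearly $z\le\bar z$. The constraint at $\lambda\in A_\ell$ is vacuous unless $\lambda\in B(\theta)$, so $z(\theta)$ is exactly the constant $z(\theta,\ell)$ of CFH.

**Theorem 1.** *Assume A1–A3. Every uniformly good strategy has $\liminf R_N(\theta)/\log N\ge\operatorname{val}(A_k\cap\Theta_k^*)$. If it also satisfies*
$$E_\lambda[N-\sigma_{\ell(\lambda)}]=o(N^\gamma)\qquad\text{for all }\lambda\in\Theta\text{ and }\gamma>0,\tag{3.2}$$
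*then $\liminf R_N(\theta)/\log N\ge z(\theta)$.*

Condition (3.2) follows from uniform goodness except at values $\lambda$ with optimal jobs in two groups. CFH state the bound without it, but Example 1 shows that it cannot simply be dropped. All our lower bounds come from the next lemma.

**Lemma 2.** *Assume A3. Suppose that for each $k\le\ell$ and $\lambda\in\Lambda_k$ there are events $\mathcal E_N\in\mathcal F_{\sigma_k}$ with $P_\theta(\mathcal E_N)\to1$ and $P_\lambda(\mathcal E_N)=o(N^{\gamma-1})$ for all $\gamma>0$. Then $\liminf R_N(\theta)/\log N\ge\operatorname{val}(\Lambda_k)$.*

## 4. Construction of asymptotically efficient strategies

### 4.1 The test statistic

We change the mixture likelihood ratio in two ways. Its increments are truncated, which gives it a light lower tail. Each job also has its own factor, bounded below by $1/2$, so that a long run on an uninformative job cannot erase the evidence from other jobs.

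Let $F$ be a probability measure with support $\Theta$. Define
$$\xi_{am}(x,y;\theta',\lambda)=\max\{-m,\min[L_a(x,y;\theta',\lambda),m]\}-e^{-m},\tag{4.1}$$
$$u_a(n;\lambda)=\frac12+\sum_{m\ge2}2^{-m}\int\exp\Big\{\sum_{t=1}^n\xi_{am}(X_{a,t-1},X_{at};\theta',\lambda)\Big\}F(d\theta'),\tag{4.2}$$
and $U_t(\lambda)=\prod_au_a(T_t(a);\lambda)$. For fixed data, $L_a$ is continuous and hence bounded on $\Theta^2$. Thus $U_t$ is continuous in $\lambda$.

**Lemma 3.** *Assume A1–A5 and consider any strategy.*

*(a) $P_\lambda\{\max_tU_t(\lambda)\ge x\}\le1/x$ for all $\lambda$ and $x>0$.*

*(b) For each $\theta$ and $\varepsilon>0$ there is a random variable $Z\ge0$, depending neither on $N$ nor on the strategy, such that $E_\theta Z<\infty$ and*
$$\log U_t(\lambda)\ge\sum_aT_t(a)\,[I_a(\theta,\lambda)-\varepsilon]^+-Z\qquad\text{for all }t\text{ and }\lambda.\tag{4.3}$$

### 4.2 The strategy

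Let $n_0,n_1\to\infty$ be any positive integers with $n_0=o(\log N)$ and $n_1=o(n_0)$. Fix an ordering of the jobs. The strategy $\phi^\circ$ runs as follows until $N$ steps have been used.

1. *Estimation.* Process each job of group 1 $n_0$ times. At the end let $H=\{\lambda:U_t(\lambda)<n_0\}$, or $H=\Theta$ if this set is empty. Let $\hat\ell=\min_{\lambda\in H}\ell(\lambda)$, and let $\hat J$ be the union of $J(\lambda)$ over $\lambda\in H\cap\Theta_{\hat\ell}$.

   A *plan* assigns to every job a weight $w_a\in\{0,1/n_1,2/n_1,\dots,n_1\}$, with $w_a=n_1$ on $\hat J$, so that
   $$\sum_{i(a)\le k}w_aI_a(\theta',\lambda)\ge1\tag{4.4}$$
   for all $\theta'\in H$, $k\le\hat\ell$ and $\lambda\in\Theta_k$ with $J(\lambda)\cap\hat J=\emptyset$. Let $\hat w$ be the lexicographically first plan that minimizes $\sup_{\theta'\in H}\sum_{a\notin\hat J}\Delta_a(\theta')w_a$. If there is no plan, let $\hat w=0$. Set $k=1$.

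2. *Experimentation.* Process each job $a$ of group $k$ a further $\lceil\hat w_a\log N\rceil$ times.

3. *Testing.* Proceed in rounds. At the start $t$ of a round, every $\lambda\in\Theta_k$ with $U_t(\lambda)<N$ *nominates* the first job of $J(\lambda)\cap\hat J$, or the first job of $J(\lambda)$ if that intersection is empty. Process each nominated job once. When no job is nominated, go to step 4.

4. *Moving on.* If $k<I$, replace $k$ by $k+1$ and return to step 2. If $k=I$, give the remaining time to the first job of group $I$.

Every decision is determined by whether an open set $\{\lambda:U_t(\lambda)<x\}$ meets certain fixed subsets of $\Theta$. This can be checked on countable dense subsets of them, so the strategy is measurable.

**Theorem 2.** *Assume A1–A5 and use $\phi^\circ$. For every $\theta\in\Theta$ there is a sequence $\delta_N\downarrow0$ such that*
$$P_\theta\{\theta\in H\subset N_{\delta_N}(\theta)\}=1-o(n_1^{-1}).\tag{4.5}$$
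*Moreover,*
$$\sum_{i(a)>\ell(\theta)}E_\theta T_N(a)\le1,\tag{4.6}$$
$$\lim_{N\to\infty}R_N(\theta)/\log N=\bar z(\theta)<\infty.\tag{4.7}$$

**Proposition 1.** *Under A1–A5, each of the following implies $\bar z(\theta)=z(\theta)$.*

*(a) $\Theta$ is finite.*

*(b) Every $\lambda\in\bar A_\ell$ with $I_a(\theta,\lambda)=0$ for all $a\in J$ lies in the closure of $B(\theta)$.*

*(c) The strategy $\phi^*$ of CFH satisfies $R_N(\theta)/\log N\to z(\theta)$.*

**Remark 1.** By (4.6) and (4.7), $\phi^\circ$ is uniformly good and satisfies (3.2). It therefore attains the bound of Theorem 1 wherever $\bar z=z$. By (4.5), any point of $H$ has the accuracy that CFH assert for their adjusted estimate. As in their proof, $\delta_N$ is obtained for fixed $\theta$; the strategy $\phi^\circ$ does not use it.

**Remark 2.** Where $z(\theta)<\bar z(\theta)$, neither $\phi^*$ nor $\phi^\circ$ attains $z(\theta)$. We do not determine in which such models another strategy does.

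## 5. Examples

The first two examples have two Bernoulli jobs, with success probabilities in $[0.1,0.9]$ and fixed initial states. A1 and A2 are immediate, and A3–A5 hold with $G_a=\{0,1\}$ and $V_a=1$. Let $\operatorname{kl}(p,q)$ be the Bernoulli information number.

**Example 1: Ties.** Job 1 has success probability $0.5$, and job 2 has success probability $\theta\in\{0.1,0.5,0.9\}$. The true value is $0.1$.

Suppose first that there is one group. Then $B(\theta)=\{0.9\}$ and $z=\bar z=0.4/\operatorname{kl}(0.1,0.9)$. However, $\phi^*$ keeps job 2 until it has also rejected the value $0.5$. By (7.1) below, if its regret is $O(\log N)$, then the coefficient is at least $0.4/\operatorname{kl}(0.1,0.5)>z$. Under $\phi^\circ$, when $\hat J=\{1\}$, the value $0.5$ nominates job 1 and costs nothing.

Now put job 2 alone in group 1 and job 1 in group 2. Then $z=0.4/\operatorname{kl}(0.1,0.5)$. Use the strategy $\phi^\circ$ designed for the smaller parameter space $\{0.1,0.9\}$. It is uniformly good on all three points, because every strategy has zero regret at $0.5$. Its coefficient at $0.1$ is $0.4/\operatorname{kl}(0.1,0.9)<z$. Hence Theorem 1 fails without (3.2).

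**Example 2: A model in which $z$ is unattainable.** There is one group, and $\theta=(x,y)$ is the pair of success probabilities. Let $q_1,q_2,\dots$ list the rationals in $K=[0.4,0.6]$, and take the compact set
$$\Theta=(K\times\{0.1,0.9\})\cup\{(x,x):x\in K\}\cup\{(q_n,q_n+1/(10n)):n\ge1\}.$$
The bad set of $(x,0.1)$ always contains $(x,0.9)$. For irrational $x$ it contains nothing else, and for rational $x$ it contains a point with $x<y\le0.7$. Thus $z(x,0.1)/(x-0.1)$ equals $1/\operatorname{kl}(0.1,0.9)$ at irrational $x$ and is at least $1/\operatorname{kl}(0.1,0.7)$ at rational $x$. So $z(\cdot,0.1)$ is nowhere continuous on $K$.

For any strategy, $R_N(x,0.1)$ is a polynomial in $x$. By Baire's theorem, a pointwise limit of continuous functions on $K$ has a point of continuity. No strategy can therefore have $R_N/\log N\to z$ throughout $K\times\{0.1\}$.

**Example 3: Multi-phase project management.** In Examples 3 and 4 of CFH, the parameter consists of coordinates $\alpha_j\in[\underline\alpha,\overline\alpha]$, one for each project type, and a coordinate $\beta$, all varying freely in a box. The law of a job of type $j$ determines, and is determined by, $(\alpha_j,\beta)$. The first optimal group depends only on $\beta$, and the optimal types are those with the largest $\alpha_j$.

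If $B(\theta)\ne\emptyset$, then $\alpha^*=\max_j\alpha_j<\overline\alpha$. A point $\lambda$ as in Proposition 1(b) shares with $\theta$ the value of $\beta$ and the coordinates of the optimal types. It also has another $\alpha$-coordinate that is at least $\alpha^*$. Either $\lambda\in B(\theta)$, or an arbitrarily small increase in that coordinate puts it there. Hence $\bar z(\theta)=z(\theta)$.

## 6. Proof of asymptotic efficiency

Fix $\theta$, and let $c$ be as in Lemma 1(b). The event $\Omega_0=\{\max_tU_t(\theta)<N\}$ has probability at least $1-1/N$ by Lemma 3(a). On $\Omega_0$, the value $\theta$ nominates the same job $a^*\in J$ in every round in group $\ell$, so the strategy never passes that group. This proves (4.6).

### 6.1 The estimation stage

Fix $\delta>0$ and let $\Gamma=\{\theta\in H\subset N_\delta(\theta)\}$. By A2, Lemma 1(a) and compactness, there is $\varepsilon>0$ such that $\max_{i(a)=1}I_a(\theta,\lambda)\ge2\varepsilon$ for all $\lambda\notin N_\delta(\theta)$. For all these $\lambda$, (4.3) gives $\log U_t(\lambda)\ge n_0\varepsilon-Z$ at the end of step 1. By Lemma 3(a) and Markov's inequality,
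$$P_\theta(\Gamma^c)\le1/n_0+P_\theta\{Z>n_0\varepsilon-\log n_0\}=O(1/n_0).\tag{6.1}$$
This is $o(1/n_1)$ for each fixed $\delta$, and hence also for $\delta_N\downarrow0$ slowly enough. That proves (4.5).

### 6.2 The experimentation stage

By Lemma 1(b), the inequalities (3.1) hold on the sets $A_k$ when all weights, including those on $J$, equal $1/(2c)$. By continuity they then hold on the closures. Thus $\bar z=\bar z(\theta)$ is finite.

Fix $\eta>0$. Let $W$ be the set of vectors that are feasible for $(\bar A_k)$ and cost at most $\bar z+\eta$. It is closed and bounded. We first show that, for a suitable $\delta$ and all large $N$,
$$(\hat w_a)_{a\in S}\in W\quad\text{on }\Gamma.\tag{6.2}$$

Scaling up a nearly optimal vector gives a vector $w$, of cost less than $\bar z+\eta$, that satisfies (3.1) strictly on every $\bar A_k$. Give the jobs of $J$ a finite weight $M$. For each $k\le\ell$, the sets
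$$\Big\{(\theta',\lambda):\sum_{i(a)\le k}w_aI_a(\theta',\lambda)>1\Big\}$$
are open by Lemma 1(a), increase with $M$, and cover the compact set $\{\theta\}\times\bar A_k$. We can therefore fix $M$ and $\delta$ such that the $k$th set contains $N_\delta(\theta)\times\bar A_k$ for every $k\le\ell$. Using A1, decrease $\delta$ until
$$\sup_{\theta'\in N_\delta(\theta)}\sum_{a\in S}\Delta_a(\theta')w_a<\bar z+\eta$$
and every job that is optimal somewhere in $N_\delta(\theta)$ is optimal at $\theta$.

On $\Gamma$ we now have $\hat\ell=\ell$ and $\hat J=J$. Round $w$ up to the grid on $S$, and use weight $n_1$ on $J$ and weight 0 on later groups. For large $N$ this is a plan whose objective in step 1 is less than $\bar z+\eta$. Since $\theta\in H$, the minimizing plan $\hat w$ costs at most $\bar z+\eta$ and satisfies (4.4) at $\theta'=\theta$. Its weights are finite, so these inequalities extend to the closures $\bar A_k$. This proves (6.2).

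Next, for $w\in W$ and $\varepsilon>0$, give the jobs of $J$ the weight $1/\varepsilon$. The function
$$(w,\lambda)\mapsto\sum_{i(a)\le k}w_a[I_a(\theta,\lambda)-\varepsilon]^+$$
is continuous on the compact set $W\times\bar A_k$. As $\varepsilon\downarrow0$ it increases to the left side of (3.1). By compactness again, we can fix $\varepsilon\le c$ for which it exceeds $1-\eta$ everywhere, for every $k\le\ell$. Once $n_1\ge1/\varepsilon$, (6.2) gives
$$\sum_{i(a)\le k}\hat w_a[I_a(\theta,\lambda)-\varepsilon]^+\ge1-\eta\quad\text{on }\Gamma,\text{ for all }k\le\ell\text{ and }\lambda\in A_k.\tag{6.3}$$

### 6.3 The testing stage

Take $Z$ from Lemma 3(b) for this $\varepsilon$, and work on $\Omega_0$. Suppose that a job $a\in S$ of group $k$ is processed $\tau_a\ge1$ times in step 3. At the start $t$ of the last round in which it is processed, it is nominated by some $\lambda\in\Theta(a)$ with $U_t(\lambda)<N$.

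By then the experimentation in groups $1,\dots,k$ is complete, and $a$ has received $\tau_a-1$ testing steps. If $k=\ell$, then $a^*$ has received at least as many. Lemma 1(b) and (4.3) yield
$$\log N>\log U_t(\lambda)\ge(\log N)\sum_{i(a')\le k}\hat w_{a'}[I_{a'}(\theta,\lambda)-\varepsilon]^++c(\tau_a-1)-Z.$$
The sum is always nonnegative. On $\Gamma$, the value $\lambda$ has nominated a job outside $\hat J=J$, so $\lambda\in A_k$ and (6.3) applies. Consequently
$$\tau_a\le1+c^{-1}\big[(\eta+\mathbf 1_{\Gamma^c})\log N+Z\big]\quad\text{on }\Omega_0.\tag{6.4}$$

We now add up the regret. The event $\Omega_0^c$ contributes $O(1)$, and on $\Omega_0$ only jobs of $S$ contribute. Step 1 costs $O(n_0)$. Step 2 costs at most $(\bar z+\eta)\log N+O(1)$ on $\Gamma$, by (6.2), and $O(n_1\log N)$ on $\Gamma^c$. With (6.1) and (6.4), this gives
$$R_N(\theta)\le\Big[\bar z+\eta+\frac\eta c\sum_{a\in S}\Delta_a(\theta)\Big]\log N+O(n_0)+O\Big(\frac{n_1}{n_0}\log N\Big).$$
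Since $c$ does not depend on $\eta$, we obtain $\limsup R_N(\theta)/\log N\le\bar z$.

For the reverse inequality, let $\lambda\in\bar A_k$ and $\mathcal E_N=\{\max_{t\le\sigma_k}U_t(\lambda)\ge N\}$. Then $P_\lambda(\mathcal E_N)\le1/N$. If $\mathcal E_N$ fails, continuity gives a point of $A_k$ with $U_t<N$ for all $t\le\sigma_k$. This point nominates a job of $S$ in every round in group $k$. The strategy then never passes group $k$, and
$$N\le\mathcal U\,[T_N(S)+1]+O(n_1\log N).$$
Since $E_\theta T_N(S)=O(\log N)$, Markov's inequality shows that $P_\theta(\mathcal E_N)\to1$. Lemma 2 completes the proof of (4.7). $\Box$

## 7. Appendix

### 7.1 Proof of Lemma 1

(a) We drop the index $a$. Following Nummelin (1984), consider the nonnegative kernel $\tilde P_\theta(x,\cdot)=P^\theta(x,\cdot)-\alpha\mathbf 1_G(x)\psi$. With $\tilde V=V+b/\alpha$, A4 gives
$$\tilde P_\theta\tilde V\le\tilde V-\bar bV\le\rho\tilde V,\qquad\rho=1-\frac{\bar b}{1+b/\alpha}<1.$$
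Also $\psi(\tilde V)<\infty$, because $\alpha\psi(V)\le P^\theta V(x)$ for $x\in G$.

Iterate the identity $\pi^\theta=\pi^\theta\tilde P_\theta+\alpha\pi^\theta(G)\psi$. Since $\tilde P_\theta^n1\le\min(1,\rho^n\tilde V)\to0$, the law $\pi^\theta$ is the normalization of $\sum_{n\ge0}\psi\tilde P_\theta^n$. The $n$th term gives $\tilde V$ an integral of at most $\rho^n\psi(\tilde V)$. Hence $\pi^\theta(V)<\infty$, and the series converges in total variation uniformly in $\theta$. Each term is continuous in $\theta$ in total variation, by Scheffé's lemma, bounded convergence and induction on $n$. So $\pi^\theta$ is continuous as well.

By A5, a finite cover of $\Theta$ and $\pi^\theta(V)<\infty$, the variable $\sup_\lambda|L(X_0,X_1;\theta,\lambda)|$ is integrable for the stationary chain. Dominated convergence gives continuity of $I(\theta,\cdot)$.

For joint semicontinuity, write $I(\theta,\lambda)=\int h(x;\theta,\lambda)\,\pi^\theta(dx)$, where
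$$h(x;\theta,\lambda)=\int\big[p(x,y;\theta)L(x,y;\theta,\lambda)-p(x,y;\theta)+p(x,y;\lambda)\big]Q(dy).$$
The integrand is nonnegative and continuous in $(\theta,\lambda)$, so $h$ is lower semicontinuous in $(\theta,\lambda)$ by Fatou's lemma. Let $(\theta_n,\lambda_n)\to(\theta,\lambda)$. Convergence in total variation and Fatou's lemma give
$$\liminf_nI(\theta_n,\lambda_n)\ge\int\min\{h(x;\theta,\lambda),M\}\,\pi^\theta(dx)$$
for every $M$. Now let $M\to\infty$.

(b) The case $i(a)<\ell$ is A2, so let $i(a)=\ell$. If the information number of a job vanishes, its two kernels agree almost everywhere under its stationary law at $\theta$. That law is then also the unique stationary law at $\lambda$, and the two means agree. Since $\mu_a(\theta)<\mu_{a^*}(\theta)$, the continuous function $\max\{I_a(\theta,\cdot),I_{a^*}(\theta,\cdot)\}$ is therefore positive on the compact set $\{\mu_a\ge\mu_{a^*}\}$. This set contains $\Theta(a)$, and there are finitely many pairs $a,a^*$. $\Box$

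### 7.2 Proofs of Lemma 2 and Theorem 1

Fix $k\le\ell$, $\lambda\in\Lambda_k$ and $0<\gamma<1/2$. Write $I_a=I_a(\theta,\lambda)$ and $s_a(n)=\sum_{t\le n}L_a(X_{a,t-1},X_{at};\theta,\lambda)$. For the stationary chain, $s_a(n)/n\to I_a$ almost surely by (M1) and the ergodic theorem. If $I_a=0$, then $s_a(n)$ is also eventually constant, since its increments vanish. Both events are shift-invariant, so by (M1) they have $P_\theta$-probability 1. Hence
$$Y=\log(1/v)+\sum_a\sup_{n\ge0}\,[s_a(n)-(1+\gamma)nI_a]<\infty\quad\text{almost surely}.$$

Let $\mathcal L$ be the log likelihood ratio of $P_\theta$ to $P_\lambda$ on $\mathcal F_{\sigma_k}$. Then $\mathcal L\le Y+(1+\gamma)\sum_{i(a)\le k}I_aT_N(a)$, while
$$P_\theta\big(\mathcal E_N\cap\{\mathcal L\le(1-\gamma)\log N\}\big)\le N^{1-\gamma}P_\lambda(\mathcal E_N)\to0.$$
Thus $(1+\gamma)\sum_{i(a)\le k}I_aT_N(a)\ge(1-2\gamma)\log N$ with probability tending to 1. Taking expectations and letting $\gamma\downarrow0$,
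$$\liminf_N\sum_{i(a)\le k}I_a\,E_\theta T_N(a)/\log N\ge1.$$
If $\liminf R_N(\theta)/\log N$ is finite, take a subsequence that attains it and along which $E_\theta T_N(a)/\log N\to w_a$ for every $a\in S$. By the last display, $w$ is feasible for $(\Lambda_k)$, and its cost is the limit inferior. This proves Lemma 2.

For Theorem 1, let $\lambda\in A_k$ and $\mathcal E_N=\{T_N(J(\lambda))\le N/2\}\in\mathcal F_{\sigma_k}$. Since $J(\lambda)\subset S$, uniform goodness gives $P_\theta(\mathcal E_N)\to1$. If $\lambda\in\Theta_k^*$ or (3.2) holds, then
$$P_\lambda(\mathcal E_N)\le2E_\lambda[N-T_N(J(\lambda))]/N=o(N^{\gamma-1})$$
for all $\gamma>0$. Lemma 2 gives both claims. $\Box$

### 7.3 Proof of Lemma 3

(a) By (4.1), $e^{\xi_{am}}\le(e^{L_a}+e^{-m})/(1+e^{-m})$. Given the current state, the right side has mean 1 under $P_\lambda$. Each step updates one factor of $U_t(\lambda)$, chosen from the past. So $U_t(\lambda)$ is a nonnegative supermartingale with $U_0=1$, and Ville's inequality applies.

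(b) Fix a job, drop its index, and put $Y_t=(X_{t-1},X_t)$. Let $f$ be bounded and measurable, with stationary mean $\bar f$ under $\theta$. We first show by blocking that
$$Z_f=\sup_{n\ge0}\Big[n(\bar f-\varepsilon/2)-\sum_{t\le n}f(Y_t)\Big]$$
is integrable.

Let $s=\lfloor\sqrt n\rfloor$, and split $Y_{s+1},\dots,Y_n$ into $s$ progressions of step $s$. Each has at least $\sqrt n-2$ terms. By (M2), the law of $Y_{t+s}$ given $X_0,\dots,X_t$ is within $CV(X_t)r^{s-1}$ of its stationary law. Also $\sup_tE_\theta V(X_t)<\infty$ by A4. Replacing terms one at a time, we see that each progression is within $O(nr^s)$ in total variation of an independent sample from the stationary law.

By Hoeffding's inequality, the average of $f$ along a progression falls below $\bar f-\varepsilon/4$ with probability $O(e^{-\kappa\sqrt n})$, for some $\kappa>0$. The first $s$ terms contribute only $O(\sqrt n)$ to the $n$th bracket in $Z_f$. That bracket is therefore positive with probability $O(\sqrt n\,e^{-\kappa\sqrt n})$, and it is always $O(n)$. Summing over $n$ gives $E_\theta Z_f<\infty$.

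Now fix $\lambda_0\in\Theta$ and take
$$f=\inf\{\xi_m(\cdot\,;\theta',\lambda):\theta'\in N_\delta(\theta),\ \lambda\in N_\delta(\lambda_0)\}.$$
As $\delta\downarrow0$ and then $m\to\infty$, dominated convergence gives $\bar f\to I(\theta,\lambda_0)$. By Lemma 1(a), we can choose $m$ and $\delta$ so that $\bar f\ge I(\theta,\lambda)-\varepsilon/2$ for all $\lambda\in N_\delta(\lambda_0)$. For these $\lambda$, keep only the $m$th term of (4.2) and restrict the integral to $N_\delta(\theta)$. This gives
$$\log u(n;\lambda)\ge n[I(\theta,\lambda)-\varepsilon]-Z_f+\log[2^{-m}F(N_\delta(\theta))]\quad\text{for all }n.$$
Finitely many of the balls $N_\delta(\lambda_0)$ cover $\Theta$, and $\log u\ge-\log2$ always. Hence $\log u(n;\lambda)\ge n[I(\theta,\lambda)-\varepsilon]^+-Z'$ for all $n$ and $\lambda$, with a single integrable $Z'\ge0$. Summing over the jobs gives (4.3). $\Box$

### 7.4 Proof of Proposition 1

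This subsection is not needed for Theorem 2. Under (a), $\bar A_k=A_k$. Under (b), let $w$ be feasible for $(A_k)$. Its constraints on $A_k$ for $k<\ell$, and on $B(\theta)$, involve only the finite weights on $S$, so they extend to the closures by Lemma 1(a). The other constraints on $\bar A_\ell$ are vacuous. Thus $w$ is feasible for $(\bar A_k)$.

For (c), let $A_k'\supset A_k$ be the union of $\Theta(a)$ over the jobs $a\in S$ of group $k$. We show that if $\phi^*$ has $R_N(\theta)=O(\log N)$, then
$$\liminf_NR_N(\theta)/\log N\ge\operatorname{val}(\overline{A_k'})\ge\bar z(\theta).\tag{7.1}$$
Since $z\le\bar z$, this proves (c). We need two features of the definition of $\phi^*$.

First, its adjusted estimate is chosen in the ball of radius $\delta_N/2\to0$ about the maximum likelihood estimate. It minimizes $\ell(\cdot)$ there and, subject to that, maximizes $|J(\cdot)|$. The radius is chosen so that this ball contains $\theta$ with probability tending to 1 (CFH, Section 6.2). On that event, for large $N$, A1 shows that the estimate has the same $\ell$ and $J$ as $\theta$. The experimentation stage of $\phi^*$ then uses no job of $J$.

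Second, its testing rounds in group $k$ have length at most $\mathcal Un_1$. Job $a$ is processed in every round, and the group is not left, at least until a mixture likelihood ratio has reached $N$ at each point of $\Theta(a)$. Let $\tilde U_t(\lambda)$ be this ratio with the initial densities deleted. It is continuous in $\lambda$ and is a $P_\lambda$-martingale starting at 1. The original ratio is at most $\tilde U_t(\lambda)/v$.

For $\lambda\in\overline{A_k'}$, let $\mathcal E_N=\{\max_{t\le\sigma_k}\tilde U_t(\lambda)\ge vN\}$. Ville's inequality gives $P_\lambda(\mathcal E_N)\le1/(vN)$. If $\mathcal E_N$ fails, then by continuity some point of $A_k'$ is never rejected, and so some job of $S$ in group $k$ is never rejected. Outside an event of vanishing $P_\theta$-probability, this forces
$$N\le\mathcal Un_0+\mathcal Un_1[T_N(S)+1].$$
Since $E_\theta T_N(S)=O(\log N)$, we have $P_\theta(\mathcal E_N)\to1$, and Lemma 2 gives (7.1). $\Box$

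## References

Agrawal, R., Teneketzis, D. and Anantharam, V. (1989). Asymptotically efficient adaptive allocation schemes for controlled i.i.d. processes: finite parameter space. *IEEE Trans. Automat. Control* **34** 258–267.

Chan, H. P., Fuh, C. D. and Hu, I. (2006). Multi-armed bandit problem with precedence relations. *IMS Lecture Notes Monogr. Ser.* **52** 223–235.

Chan, H. P., Fuh, C. D. and Hu, I. (2007). Optimal strategies for a class of sequential control problems with precedence relations. *Ann. Statist.* **35** 1722–1748. Statements and numbering cited here are those of the 2006 preprint, arXiv:math/0609431.

Dong, K. and Ma, T. (2022). Asymptotic instance-optimal algorithms for interactive decision making. arXiv:2206.02326.

Fuh, C. D. and Hu, I. (2000). Asymptotically efficient strategies for a stochastic scheduling problem with order constraints. *Ann. Statist.* **28** 1670–1695.

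Graves, T. L. and Lai, T. L. (1997). Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.* **35** 715–743.

Hu, I. and Wei, C. Z. (1989). Irreversible adaptive allocation rules. *Ann. Statist.* **17** 801–823.

Kaufmann, E. and Koolen, W. M. (2021). Mixture martingales revisited with applications to sequential tests and confidence intervals. *J. Mach. Learn. Res.* **22**. arXiv:1811.11419.

Lai, T. L. and Robbins, H. (1985). Asymptotically efficient adaptive allocation rules. *Adv. in Appl. Math.* **6** 4–22.

Meyn, S. P. and Tweedie, R. L. (1993). *Markov Chains and Stochastic Stability.* Springer, London.

Nummelin, E. (1984). *General Irreducible Markov Chains and Non-Negative Operators.* Cambridge Univ. Press.

Ramdas, A. (2026). Asymptotically optimal regret in stochastic bandits via log-optimal asymptotic e-values. arXiv:2612.15875.

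Robbins, H. (1970). Statistical methods related to the law of the iterated logarithm. *Ann. Math. Statist.* **41** 1397–1409.

Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. *Ann. Math. Statist.* **20** 595–601.
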